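# How many factors does $L_{1/2}$ shrinkage find? A phase transition at $p\asymp n\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Increasing shrinkage priors are meant to let a Bayesian factor model choose its own number of factors. We determine the number that the exact posterior chooses when the data contain $r$ pervasive factors and the dimension $p$ is much larger than the sample size $n$. If $p/(n\log n)\to\tau$, it minimizes $2\tau L_m+m$, where $L_m$ is the smallest cross-entropy between the distribution of the true loading rows and a linear combination of $m$ independent draws from the prior. The posterior therefore recovers $r$ below a sharp threshold in $\tau$. Above it, the posterior adds spurious factors with eigenvalues of order $p$. The threshold does not depend on the hyperparameters, and it can be finite for arbitrarily sparse loadings. For Gaussian loadings the number of factors grows like an explicit multiple of $\tau^{1/3}$, and for $\tau=\infty$ the posterior shrinks almost every covariance to zero. The results cover the untruncated $L_{1/2}$ prior and a class of global-local priors, within which only the Gaussian prior has no transition.

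## 1 Introduction

A factor model explains the dependence among many variables by a few latent ones, whose number is rarely known. A common Bayesian solution provides too many loading columns and shrinks the later ones more strongly. Examples are the multiplicative gamma process (MGP) of Bhattacharya and Dunson (2011), the cumulative shrinkage process of Legramanti et al. (2020), and the $L_{1/2}$ prior of Liu, Zhou, Fan and Ke (2026). Liu et al. propose their prior as a way to discover the number of factors, and apply it with $p$ much larger than $n$. Their posterior guarantee is weak consistency of the covariance matrix for fixed $p$.

Consistency for the number of factors is known for spike-and-slab priors with dimension-dependent penalties, when few variables have nonzero loadings (Ohn and Kim, 2022; Ohn et al., 2024). Bhattacharya and Bhattacharya (2026) exclude underfitting for a Dirichlet process prior and leave overfitting as a conjecture. Mauri and Dunson (2026) prove that redundant columns vanish for $p\asymp n$, in an empirical Bayes method that fixes the factors at a spectral estimate. None of these results describes the full posterior under a continuous increasing shrinkage prior.

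The closest earlier work is Ma and Liu (2022). They observed that the normal prior on the factor scores is too weak to resist a prior on a much larger number of loadings, so that diffuse independent priors inflate the loadings. The same imbalance drives our results. Here, however, the column scales are learned, and it is the *shape* of the loading prior that changes the *number* of factors. There is also an analogy with the divergence of the number of components in misspecified mixtures (Cai et al., 2021), although our likelihood is correctly specified.

In this paper we find the limit of the posterior number of factors, for deterministic loadings and unknown, unequal noise variances. The posterior in effect fits an overcomplete independent component model (Lewicki and Sejnowski, 2000) to the rows of the loading matrix, and pays $\frac12 n\log n$ for each extra component. This gives a sharp consistency threshold, a cube-root law beyond it, and finally a collapse of the posterior covariance.

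Section 2 sets out the model and the priors, and Section 3 states the main theorem. Section 4 treats sparse and Gaussian loadings. Section 5 discusses the scope of the results. The proofs are in Appendices A–C.

## 2 Model and priors

### 2.1 Latent factor model

Let $X_j\in\mathbb R^n$ hold the $n$ observations of variable $j$. The fitted model is
$$
X_j=\sum_{k=1}^K B_{jk}\eta_k+\mathbf e_j,\qquad \eta_k\sim\mathcal N_n(0,I),\quad \mathbf e_j\sim\mathcal N_n(0,\sigma_j^2I),\qquad j=1,\dots,p,
$$
with independent scores and errors. Its covariance matrix is $\Sigma=BB^\top+\operatorname{diag}(\sigma_j^2)$. The number of columns $K\in\{r,r+1,\dots,\infty\}$ is fixed.

Under the true law $P_0$, $X_j=Fb_j+\mathbf e_j$. Here $F$ is an $n\times r$ standard normal matrix, the rows $b_j\in\mathbb R^r$ of the true loading matrix $B_0$ are deterministic, and the error variances are $\sigma_{0j}^2$.

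**(A1)** The rank $r\ge1$ is fixed, the $\sigma_{0j}$ lie in a compact subset of $(0,\infty)$, and $p^{-1}\sum_j|b_j|^4$ is bounded. The empirical law of the $b_j$ converges weakly to a law $\mu$ with $h:=\sup_{|u|=1}\mu\{b:u^\top b=0\}<1$.

Atoms are allowed in $\mu$, so the loadings may contain exact zeros. Under (A1) the sample covariance has $r$ eigenvalues of order $p$ and the others are $O(p/n)$ when $p\ge n$. Thus $r$ is easy to read from the data.

A continuous prior never produces an exactly zero column, so we count factors by a numerical rank. Let $\operatorname{rk}_\varepsilon(B)$ be the least dimension of a linear subspace that is within distance $\varepsilon$ of all but $\varepsilon p$ rows of $B$. It is rotation invariant, and $\operatorname{rk}_\varepsilon(B_0)=r$ for small $\varepsilon$ and large $p$.

### 2.2 Prior specification

The $\sigma_j^2$ are independent with the $\operatorname{IG}(a_\sigma,b_\sigma)$ density $\pi_\sigma$. The loadings are $B_{jk}=s_k\xi_{jk}$. The $\xi_{jk}$ are independent copies of $\sqrt\psi\,Z$, where $Z$ is standard normal and $\psi>0$ is an independent local variance.

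**(A2)** $\mathbb E\psi^{-1/2}<\infty$, and $\mathbb E\psi^{q/2}<\infty$ for some $q\ge2$ with $q(1-h)>r$.

The column scales follow one of two hyperpriors.

**(H1)** $s_k=\lambda_k^{-2}$, where the $\lambda_k$ are independent gamma variables with shape $a+k^{c_1}$ and rate $k^{-c_2}$. Here $a,c_1,c_2>0$ and $c_1+c_2>2/3$.

**(H2)** $K<\infty$ and $s_k^{-2}=\vartheta_1\cdots\vartheta_k$, with independent $\vartheta_k\sim\operatorname{Gamma}(a_k,1)$.

The $L_{1/2}$ prior is (H1) with $\xi_{jk}$ of density $\frac14e^{-|x|^{1/2}}$. This is a bounded normal scale mixture with all moments finite (see Liu et al., 2026, Section 2.2), so (A2) always holds. Liu et al. use $c_1+c_2=3$. The truncated MGP is (H2) with $\xi_{jk}\sim t_\nu$, and satisfies (A2) when $\nu>\max\{2,r/(1-h)\}$.

Limits are taken as $n\to\infty$ in the following regime.

**(A3)** $p/n\to\infty$ and $p/(n\log n)\to\tau\in[0,\infty]$. If $\tau=\infty$, the hyperprior is (H1) and $p\le n^\gamma$ for some $\gamma<\min(2,1+c_1)$.

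Conditions (A1)–(A3) are assumed throughout.

### 2.3 Properties of the shrinkage prior

Let $A$ be a matrix with $r$ rows, rank $r$ and finite Frobenius norm. Write $f_A$ for the density of $A\xi$, where $\xi$ has independent coordinates distributed as $\xi_{jk}$. Define
$$
L(A)=-\int\log f_A\,d\mu,\qquad L_m=\inf_{A\in\mathbb R^{r\times m}}L(A)\quad(r\le m<\infty).
$$

**Lemma 2.1.** *The function $L$ is bounded below, and tends to infinity as $AA^\top$ leaves the compact sets of positive definite matrices. It is uniformly continuous in Frobenius norm while $AA^\top$ stays in such a set. In particular, each $L_m$ is attained, and the sequence $L_m$ is nonincreasing and bounded.*

The next lemma shows that the hyperprior can switch columns off cheaply, and cannot hide appreciable variance in many tiny columns.

**Lemma 2.2.** *(a) For each finite $m\le K$ there is a sequence $\varepsilon_n\to0$ such that*
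$$\Pi\Big(s_1,\dots,s_m\in[1,2],\ \sum_{k>m}s_k^2\le\varepsilon_n/n\Big)\ge e^{-o(p)}.$$
*(b) For each small $\alpha>0$ there is a sequence $\varepsilon_n\to0$ such that*
$$\Pi\Big(\sum_k\min(s_k^2,n^{\alpha-1})>\varepsilon_n\Big)\le e^{-p/\varepsilon_n}.$$

## 3 The posterior number of factors

An event holds *with high posterior probability* if its posterior probability tends to one in $P_0$-probability. For $\tau<\infty$, let
$$
\mathcal M(\tau)=\operatorname*{arg\,min}_{r\le m\le K,\ m<\infty}\{2\tau L_m+m\}.
$$
This set is a single point except at countably many $\tau$.

**Theorem 3.1.** *Let $\tau<\infty$. There is $c>0$ such that, for all $\varepsilon\in(0,c)$ and $\alpha>0$, the following holds with high posterior probability. There is a set $S$ of columns, of size $m\in\mathcal M(\tau)$, such that*

1. *$s_k\ge c$ for $k\in S$, and $s_k^2\le n^{\alpha-1}$ for $k\notin S$;*
2. *$\operatorname{rk}_\varepsilon(B)=m$;*
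3. *the $m$th largest eigenvalue of $BB^\top$ is at least $cp$.*

The posterior thus separates active from inactive columns cleanly, even when their number is wrong. If $m>r$, part 3 shows that the operator norm error in $\Sigma$ is at least of order $p$, the size of the true covariance itself.

The formula has a simple interpretation. A model with $m$ factors can fit data of rank $r$ if its $m$ score vectors happen to lie very near an $r$-dimensional subspace of $\mathbb R^n$. This coincidence has prior probability about $n^{-(m-r)n/2}$. In return, each of the $p$ loading rows gains $L_r-L_m$ in average log prior density.

**Corollary 3.2.** *Let*
$$
\tau_c=\inf_{r<m\le K,\ L_m<L_r}\frac{m-r}{2(L_r-L_m)}\in(0,\infty].
$$
*For small $\varepsilon$, with high posterior probability, $\operatorname{rk}_\varepsilon(B)=r$ if $\tau<\tau_c$, and $\operatorname{rk}_\varepsilon(B)>r$ if $\tau_c<\tau<\infty$.*

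This is immediate from Theorem 3.1 and Lemma 2.1. The threshold does not involve $a,c_1,c_2$ or the noise variances. It is also unchanged when the true loadings are rescaled, so a stronger signal does not help.

In two cases $\tau_c=\infty$. If $\mu$ has density $f_A$ for a square matrix $A$, then $L_m=L_r$ by Gibbs' inequality. If $\psi$ is constant, then $f_A$ depends only on $AA^\top$, and $L_m=L_r$ for every $\mu$.

## 4 Examples

### 4.1 Sparse loadings

Take binary loadings with $r+1$ equal blocks of variables. Block $k\le r$ loads on factor $k$ alone, and the last block loads on all $r$ factors. The blocks together contain a fraction $w\in(0,1]$ of the variables, and the other rows are zero.

**Proposition 4.1.** *For these loadings and the $L_{1/2}$ prior,*
$$L_r-L_{r+1}\ge2r\log\frac{2r}{r+1}-2\log(r+1).$$
*In particular, if $r=5$ and $K\ge6$, then $\tau_c<1/3$ for every $w$.*

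Overestimation therefore occurs at $p=\frac13n\log n$, however small the fixed fraction of nonzero loadings.

### 4.2 Gaussian loadings

Now let $\mu$ be a centered nonsingular normal law.

**Theorem 4.2.** *Suppose that $\psi$ is not constant. Then $\tau_c<\infty$ whenever $K$ is infinite or sufficiently large. If $K=\infty$ and $\mathbb E\psi^6<\infty$, any choice of $m(\tau)\in\mathcal M(\tau)$ satisfies*
$$
m(\tau)\sim r\left\{\frac{\kappa^2\,\tau}{4(r+2)}\right\}^{1/3}\qquad(\tau\to\infty),
$$
*where $\kappa$ is the excess kurtosis of $\xi_{jk}$.*

For the $L_{1/2}$ prior, $\kappa=9!/(5!)^2-3=22.2$. Together with the remark after Corollary 3.2, the theorem characterizes the Gaussian prior. An untruncated prior in our class recovers $r$ for all admissible $\mu$ and all finite $\tau$ if and only if it has no local shrinkage.

When $\tau=\infty$, the signal is split among so many columns that none of them remains visible.

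**Theorem 4.3.** *Let $\tau=\infty$ and $K=\infty$, and suppose that $\psi$ is not constant. For every $\varepsilon>0$, with high posterior probability, $\sup_ks_k\le\varepsilon$ and $|\Sigma_{ij}|\le\varepsilon$ for all but $\varepsilon p^2$ pairs $(i,j)$.*

In contrast, the true covariance $b_i^\top b_j$ of a typical pair is of order one.

## 5 Conclusion and discussion

For $p\gg n$, the number of factors chosen by these priors is governed by the shape of the local shrinkage and by $p/(n\log n)$. The rate at which shrinkage increases with the column index plays no part in the limit. The relevant scale occurs in practice: $p/(n\log n)$ is about $22$ in the lung cancer data analyzed by Liu et al.

The results have limits. They are leading-order statements, and the bounds discard terms of order $n\log\log n$, so the thresholds may be inaccurate for moderate $n$. Ties in $\mathcal M(\tau)$ are not resolved. Priors with unbounded density, such as the horseshoe, are not covered, and neither is the untruncated MGP. The theorems also concern the exact posterior, which a slowly mixing sampler need not reach. Liu et al. recovered the true rank in their simulations, and we have not computed $\tau_c$ for those designs.

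## Appendix A. Proofs for Section 2

Constants $c,C>0$ may change from line to line, and $\omega(\delta)$ denotes a quantity tending to zero with $\delta$. We write $\phi_V$ for the $\mathcal N(0,V)$ density, $\phi_t$ for $\phi_{tI}$, and $A_k$ for column $k$ of $A$.

Fix $h'\in(h,1)$ with $q(1-h')>r$. By compactness of the sphere, there is $c_0>0$ with
$$
\sup_{|u|=1}\mu\{b:|u^\top b|\le2c_0\}<h'.\tag{A.1}
$$

To allow for added Gaussian noise, let $\zeta=(\sqrt{\psi_k}Z_k)_k$ have independent coordinates, where each $\psi_k$ is either distributed as $\psi$ or equal to one. Put $\Psi=\operatorname{diag}(\psi_k)$, $V=A\Psi A^\top$ and $G=AA^\top$. The density of $A\zeta$, and its sub-density on an event $E$, are
$$
f(y)=\mathbb E\phi_V(y),\qquad f(y;E)=\mathbb E\big[\phi_V(y)\,\mathbb P(E\mid\Psi,A\zeta=y)\big].
$$

**Lemma A.1.** *The following bounds are uniform in $A$, which may have infinitely many columns. In (b)–(d), $G$ ranges over a compact set of positive definite matrices.*

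*(a) $f(y)\le C(\det G)^{-1/2}(1+|G^{-1/2}y|)^{-q}$, for any fixed number of rows.*

*(b) The densities $f$ are uniformly equicontinuous, and $f(y)\ge ce^{-C|y|^2}$. Changing $A$ by $\delta$ in Frobenius norm changes $f$ by at most $\omega(\delta)$ in supremum norm.*

*(c) For any matrix $M$, $f(y;|M\zeta|>1)\le\omega(\|M\|_F)$. If $\|M\|_F$ is small, then $f(y;|M\zeta|\le1+|y|)\ge ce^{-C|y|^2}$.*

*(d) For each unit vector $v$ there is a unit $u\in\mathbb R^r$ such that $f(y;|v^\top\zeta|\le\delta)\le\omega(\delta)$ for almost every $y$ with $|u^\top y|>c_0$.*

*Proof.* For (a)–(c), a linear change of variables reduces to $G=I$. The Cauchy–Binet formula and Jensen's inequality give
$$
(\det V)^{-1/2}\le\sum_{|\mathcal I|=r}(\det A_{\mathcal I})^2\prod_{k\in\mathcal I}\psi_k^{-1/2},\qquad
\Big(\frac{\operatorname{tr}V}r\Big)^{q/2}\le\sum_k\frac{|A_k|^2}r\psi_k^{q/2}.
$$
Both right sides are convex combinations. Hence $(\det V)^{-1/2}$ is uniformly integrable, and $\mathbb E[(\det V)^{-1/2}(\operatorname{tr}V)^{q/2}]\le C$. Part (a) follows from
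$$\phi_V(y)\le C(\det V)^{-1/2}\min\{1,(\operatorname{tr}V)^{q/2}|y|^{-q}\}.$$

By Markov's inequality, $V$ lies in a fixed compact set of positive definite matrices with probability as close to one as desired. By uniform integrability, the complement contributes uniformly little to $f$. This gives equicontinuity and the lower bound in (b). The last claim of (b) holds because equicontinuous densities that are close in Wasserstein distance are uniformly close.

Gaussian conditioning gives
$$
\mathbb E(|M\zeta|^2\mid\Psi,A\zeta=y)\le\operatorname{tr}(M\Psi M^\top)(1+y^\top V^{-1}y).
$$
Thus $f(y;|M\zeta|>1)\le C\,\mathbb E[(\det V)^{-1/2}\min\{1,\operatorname{tr}(M\Psi M^\top)\}]$, which is small by uniform integrability. For small $\|M\|_F$, with probability at least $1/2$ we have $cI\preceq V\preceq CI$ and the conditional moment is at most $(1+|y|^2)/2$. Markov's inequality completes (c).

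For (d), write $v=A^\top x+v'$ with $Av'=0$, and take $u$ parallel to $x$. If $|v'|\ge\sqrt\delta$, part (a) bounds the joint density of $(A\zeta,v'^\top\zeta)$ by $C/\sqrt\delta$. The sub-density is then at most $C\sqrt\delta$. Otherwise $|x|\ge c$, and the conditions $|u^\top y|>c_0$ and $|v^\top\zeta|\le\delta$ force $|v'^\top\zeta|\ge cc_0-\delta$. Now (c) applies. ∎

**Proof of Lemma 2.1.** Let $\ell^2=\min\{1,\lambda_{\min}(G)\}$ and $\Lambda^2=\max\{1,\lambda_{\max}(G)\}$, and let $u$ be a unit eigenvector for $\lambda_{\min}(G)$. By Lemma A.1(a),
$$
f(y)\le C\Lambda^{-1}\ell^{\,-r+q\mathbf 1\{|u^\top y|>c_0\}}.\tag{A.2}
$$
Together with (A.1), this gives $L(A)\ge-C+\log\Lambda+\{q(1-h')-r\}\log(1/\ell)$. Uniform continuity follows from Lemma A.1(b) and $\int|b|^2d\mu<\infty$. Adding a zero column shows that $L_{m+1}\le L_m$. ∎

**Proof of Lemma 2.2.** Under (H1), put $\bar c=c_1+c_2$. Call $k$ *exceptional* if $\lambda_k<k^{\bar c}/2$. These events are independent, with probabilities at most $e^{-k^{c_1}/8}$. For all other $k$, $s_k^2\le16k^{-4\bar c}$. In particular, $\sum_ks_k^2<\infty$ almost surely.

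For (a), let $k_0=\lceil(n\log n)^{1/(4\bar c-1)}\rceil$. Require $s_1,\dots,s_m\in[1,2]$, $\lambda_k\ge k_0^{\bar c}$ for $m<k\le k_0$, and no exceptional index beyond $k_0$. Then $\sum_{k>m}s_k^2\le C/(n\log n)$. Each $\lambda_k$ stochastically dominates a standard exponential variable, so the probability is at least $c\exp(-k_0^{\bar c+1})$. This is $e^{-o(n)}$ because $\bar c>2/3$.

For (b), the variable $\exp(\sum_{k\text{ exceptional}}k^{c_1}/16)$ has finite mean. So there are more than $n^{1-2\alpha}$ exceptional indices with probability at most $C\exp\{-cn^{(1-2\alpha)(1+c_1)}\}$. For small $\alpha$, this exponent grows faster than $p$. Outside that event the sum is at most $n^{-\alpha}+\sum_k\min(16k^{-4\bar c},n^{\alpha-1})\to0$.

Under (H2), part (b) is trivial. For (a), require $\vartheta_{m+1}\ge\sqrt{np}$ and $\vartheta_k\ge1$ for later $k$. This has probability at least $e^{-C\sqrt{np}}=e^{-o(p)}$. ∎

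## Appendix B. Proof of Theorem 3.1

We use the testing argument of Schwartz (1965), with the numerator and denominator matched to within $e^{o(p)}$. Their common factor is the usual Laplace factor (Clarke and Barron, 1990) for $p$ separate regressions:
$$
\mathcal V_n=\prod_{j=1}^p\sqrt2\,\sigma_{0j}^{r+2}\,\pi_\sigma(\sigma_{0j}^2)\,(2\pi e/n)^{(r+1)/2}.
$$

Let $\mathbb P$ be the joint law of the parameters, scores and data in the Bayesian model. Write $\mathfrak m$ and $\mathfrak m_0$ for the densities of $X$ under $\mathbb P$ and $P_0$. Let $W$ have columns $W_k=s_k\eta_k$. Given $W$, the vectors $X_j=W\xi_j+\mathbf e_j$ are independent with a common density $\mathfrak m_W$. With $\sigma_j^2$ integrated out, $\mathbf e_j$ has density $g_n(|\mathbf e_j|^2)$, where
$$
g_n(x)=\frac{(2b_\sigma)^{a_\sigma}\Gamma(a_\sigma+n/2)}{\pi^{n/2}\Gamma(a_\sigma)}(2b_\sigma+x)^{-a_\sigma-n/2}.
$$
We refer to the index $j$ as a row. All inequalities are for large $n$.

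### B.1 The marginal likelihood

**Lemma B.1.** *For each finite $m$ with $r\le m\le K$,*
$$
\log\frac{\mathfrak m(X)}{\mathfrak m_0(X)}\ge\log\mathcal V_n-pL_m-\frac{m-r}2\,n\log n-o_{P_0}(p).
$$

*Proof.* Take $A$ attaining $L_m$, with its first $r$ columns $A_{[r]}$ invertible, and pad it with zero columns. Set $F'=W_{[r]}A_{[r]}^{-1}$. Restrict the prior to the event of Lemma 2.2(a), intersected with $\|W-F'A\|_F^2\le\delta_n$, where $\delta_n\to0$ slowly. Let $\mathfrak w$ be the resulting sub-density of $F'$, and $\nu_F$ the resulting conditional law of $W$ given $F'=F$.

Suppose that $\|F\|_F^2\le2rn$. Given the scales, $F'$ has density at least $e^{-Cn}$ at $F$. Each of the next $m-r$ columns falls within $(\delta_n/2m)^{1/2}$ of its target with probability at least $e^{-Cn}(\delta_n/n)^{n/2}$. The remaining columns have expected squared norm $o(\delta_n)$. Hence
$$
\log\mathfrak w(F)\ge-\tfrac12(m-r)n\log n-o(p).\tag{B.1}
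$$

Put $\mathfrak M(X,F)=\mathfrak w(F)\int\prod_j\mathfrak m_W(X_j)\,\nu_F(dW)$, so that $\int\mathfrak M(X,F)\,dF\le\mathfrak m(X)$. Let $\mathfrak m_0(X,F)$ be the true joint density. At the true $F$,
$$\mathbb E_0\{\mathfrak M(X,F)/\mathfrak m_0(X,F)\mid X\}\le\mathfrak m(X)/\mathfrak m_0(X).$$
The true density of $F$ is at most one. Markov's and Jensen's inequalities therefore give, with probability at least $1-1/n$,
$$
\log\frac{\mathfrak m(X)}{\mathfrak m_0(X)}\ge\log\frac{\mathfrak w(F)}n+\sum_j\int\log\frac{\mathfrak m_W(X_j)}{\mathfrak m_0(X_j\mid F)}\,\nu_F(dW).\tag{B.2}
$$

Let $R=(F^\top F/n)^{1/2}$ and $U=FR^{-1}/\sqrt n$, and complete $U$ to an orthogonal matrix $(U,U_\perp)$. Put
$$y_j=U^\top X_j/\sqrt n,\quad z_j=U_\perp^\top X_j,\quad A'=U^\top W/\sqrt n,\quad H=U_\perp^\top W.$$
Uniformly on the support of $\nu_F$, $\|A'-A\|_F=o_{P_0}(1)$ and $\|H\|_F^2\le\delta_n$. Also $t_j:=(2b_\sigma+|z_j|^2)/(2a_\sigma+n)$ satisfies $\max_j|t_j-\sigma_{0j}^2|=o_{P_0}(1)$.

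Convexity of $\log g_n$ gives $g_n(x)\ge g_n(|z_j|^2)e^{-(x-|z_j|^2)/2t_j}$. Use this at $x=n|y_j-A'\xi|^2+|z_j-H\xi|^2$, and restrict $\xi$ to $E_j=\{|H\xi|\le\delta_n^{1/4}(1+|y_j|)\}$. Jensen's inequality yields
$$
\mathfrak m_W(X_j)\ge g_n(|z_j|^2)\Big(\frac{2\pi t_j}n\Big)^{r/2}f_j(y_j;E_j)\exp\Big\{\frac{2z_j^\top\bar h_j-\delta_n^{1/2}(1+|y_j|)^2}{2t_j}\Big\}.
$$
Here $f_j$ is the density of $A'\xi+\mathcal N(0,t_jI/n)$. The vector $\bar h_j$ is the mean of $H\xi$, given $E_j$ and given that this sum equals $y_j$. We bound the factors in turn.

Lemma A.1(b,c) gives $f_j(y_j;E_j)\ge\max\{f_A(y_j)-o_{P_0}(1),\,ce^{-C|y_j|^2}\}$, uniformly in $j$ and $W$. The empirical law of the $y_j$ converges to $\mu$ together with its second moments. So $\sum_j\log f_j(y_j;E_j)\ge-pL_m-o_{P_0}(p)$.

The $\nu_F$-average of $\bar h_j$ depends only on $(F,y_j,|z_j|)$ and has norm at most $1+|y_j|$. Given these variables, the directions of the $z_j$ are independent and uniform. The averaged cross terms are therefore centered, with total conditional variance $O_{P_0}(p)$. Thus the exponential factors contribute $o_{P_0}(p)$ to (B.2).

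Finally, put $u_j=|z_j|^2/(n\sigma_{0j}^2)$. By Stirling's formula, uniformly in $j$,
$$
\frac{g_n(|z_j|^2)(2\pi t_j/n)^{r/2}}{\mathfrak m_0(X_j\mid F)}
=\{1+o_{P_0}(1)\}\sqrt2\,\sigma_{0j}^{r+2}\pi_\sigma(\sigma_{0j}^2)\Big(\frac{2\pi}n\Big)^{(r+1)/2}e^{Q_j},
$$
where $2Q_j=n|y_j-Rb_j|^2/\sigma_{0j}^2+n(u_j-1-\log u_j)$. The $Q_j$ are i.i.d., with mean $(r+1)/2+o(1)$ and bounded variance. The product over $j$ is thus $\mathcal V_ne^{o_{P_0}(p)}$. Substituting these estimates and (B.1) into (B.2) proves the lemma. ∎

### B.2 A typical set for the data

We estimate the factors from a small set of rows, so that the other rows remain conditionally independent under both laws. By (A1), there is a set $J$ with $|J|\asymp n/\log n$ and $\sum_{j\in J}b_jb_j^\top\succeq c|J|I$. Let
$$\hat F=\Big(\sum_{j\in J}X_jb_j^\top\Big)\Big(\sum_{j\in J}b_jb_j^\top\Big)^{-1}.$$
From now on, $R,U,U_\perp,y_j,z_j$ are defined from $\hat F$ in place of $F$. Put $N=n-r$ and $d_j=|z_j|^2/N$.

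Let $T$ be the event that $\|R-I\|\le n^{-1/4}$, that $\|\sum_{j\notin J}z_jz_j^\top\|\le p\log^2n$, and that
$$
\sum_{j\notin J}\Big\{\frac{n|y_j-Rb_j|^2}{\sigma_{0j}^2}+\frac{n(d_j-\sigma_{0j}^2)^2}{2\sigma_{0j}^4}\Big\}\le(1+\varepsilon_n)(r+1)p,\tag{B.3}
$$
where $\varepsilon_n\to0$ slowly.

We check that $P_0(T)\to1$. The error $\Delta=\hat F-F$ is Gaussian and independent of $F$, with $\|\Delta\|_F^2=O_{P_0}(\log n)$ and $\|U^\top\Delta\|=o_{P_0}(1)$. Moreover,
$$\sqrt n(y_j-Rb_j)=U^\top(\mathbf e_j-\Delta b_j),\qquad z_j=U_\perp^\top(\mathbf e_j-\Delta b_j).$$
The first two conditions follow from standard Gaussian matrix bounds. Without the terms $\Delta b_j$, the left side of (B.3) is $(r+1)p+o_{P_0}(p)$. Those terms perturb the standardized vector by a vector of squared norm $o_{P_0}(p)$, by the fourth moment bound in (A1).

Since $|J|\log n=o(p)$, the ellipsoid (B.3) has volume
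$$
\mathcal V_ne^{o(p)}\Big/\prod_{j\notin J}\pi_\sigma(\sigma_{0j}^2).\tag{B.4}
$$

For a sequence of events $E$, define
$$
\operatorname{cost}(E)=\liminf\frac1p\log\frac{\mathcal V_n}{\mathbb P(E\cap T)},\qquad
I_*=\inf_{r\le m\le K,\ m<\infty}\Big\{L_m+\frac{m-r}{2\tau}\Big\},
$$
with $I_*=L_r$ when $\tau=0$. Call $E$ *negligible* if $\Pi(E\mid X)\to0$ in $P_0$-probability. We have $\mathbb E_0[\mathbf 1_T\,\Pi(E\mid X)\,\mathfrak m/\mathfrak m_0]=\mathbb P(E\cap T)$. By Lemma B.1 and Markov's inequality, **every event of cost greater than $I_*$ is negligible.**

### B.3 The probability of the typical set

Fix $D_0$ such that all $\sigma_{0j}^2$ lie in $[2/D_0,D_0/2]$. For $w\in\mathbb R^N$, let $k_w(v,d)$ be the density of $(U^\top\mathbf e/\sqrt n,\ |w+U_\perp^\top\mathbf e|^2/N)$, where $\mathbf e$ has density $g_n(|\mathbf e|^2)$.

**Lemma B.2.** *(a) $k_w(v,d)\le Cn^{r/2}$.*

*(b) $k_w(v,d)\le C\phi_{C/n}(v)+e^{-cn}$ for $d\le2D_0$.*

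*(c) For each $\theta>0$ there are $\delta,c>0$ and a function $t(d)\le2D_0$ such that*
$$k_w(v,d)\le(1+\theta)\pi_\sigma(d)\phi_{t(d)/n}(v)+e^{-cn}$$
*whenever $d\in[1/D_0,D_0]$ and $|w|^2\le\delta n$.*

*Proof.* In polar coordinates,
$$
k_w(v,d)=n^{r/2}\,\frac{\pi^{N/2}N(Nd)^{(N-2)/2}}{\Gamma(N/2)}\ \operatorname*{avg}_{|z|^2=Nd}g_n(n|v|^2+|z-w|^2).
$$
Put $\beta=2b_\sigma+n|v|^2$ and $t=(\beta+|z-w|^2)/(N-2)$. From $1-x\le e^{-x}$,
$$
(\beta+|z-w|^2)^{-a_\sigma-n/2}\le|z-w|^{2-N}\{(N-2)t\}^{-a_\sigma-r/2-1}e^{-\beta/2t}.
$$
By Newton's theorem, the spherical average of $|z-w|^{2-N}$ is $\max(\sqrt{Nd},|w|)^{2-N}$. Also $\Gamma(a_\sigma+n/2)/\Gamma(N/2)\sim(N/2)^{a_\sigma+r/2}$. Therefore, uniformly,
$$
k_w(v,d)\le\{1+o(1)\}\min\Big(1,\frac{\sqrt{Nd}}{|w|}\Big)^{N-2}\sup_{|z|^2=Nd}\pi_\sigma(t)\phi_{t/n}(v).
$$
Part (a) follows because $\pi_\sigma(t)t^{-r/2}$ is bounded.

For bounded $d$, the right side is exponentially small if $|w|>2\sqrt{Nd}$. Otherwise $t\le C(1+|v|^2)$, and it is again exponentially small if $|v|$ exceeds a fixed positive constant. In the remaining case $t$ is bounded, which proves (b). If $|v|$ and $|w|^2/n$ are small enough, $t$ is arbitrarily close to $d$. This proves (c), with $t(d)$ slightly larger than $d$. ∎

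Let $\mathcal F=\sigma(s,\eta,(X_j)_{j\in J})$, and define the $\mathcal F$-measurable matrices
$$A=U^\top W/\sqrt n,\qquad H=U_\perp^\top W.$$
Under $\mathbb P(\cdot\mid\mathcal F)$, the rows $j\notin J$ are i.i.d. Let $\varrho(y,d)$ be the density of $(y_j,d_j)$, and $\varrho(y,d;E)$ its sub-density on an event $E$ concerning that row. If $E$ involves only $\xi_j$ and $d\le D_0$, then
$$
\varrho(y,d;E)=\mathbb E_\xi[k_{H\xi}(y-A\xi,d)\mathbf 1_E]\le C\tilde f(y;E)+e^{-cn},\tag{B.5}
$$
where $\tilde f$ is the density of $A\xi+\mathcal N(0,CI/n)$.

**Lemma B.3.** *(a) Always $\mathbb P(T\mid\mathcal F)\le\mathcal V_ne^{Cp}$. There is a compact set $\mathcal K$ of positive definite matrices such that $\{AA^\top\notin\mathcal K\}$ is negligible.*

*(b) Suppose that $AA^\top\in\mathcal K$ and $\varrho(y,d;E)\le\omega\le1$ almost everywhere on $d\le D_0$. For fixed $\theta>0$,*
$$\mathbb P(T,\text{ at least }\theta p\text{ rows satisfy }E\mid\mathcal F)\le\mathcal V_ne^{Cp}\omega^{\theta p/2}.$$

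*(c) For any $\varepsilon_n\to0$, uniformly on $\{AA^\top\in\mathcal K,\ \|H\|_F^2\le\varepsilon_nn\}$,*
$$\mathbb P(T\mid\mathcal F)\le\mathcal V_n\exp\{-pL(A)+o(p)\}.$$

*Proof.* We multiply the volume (B.4) by the supremum of the product density over the ellipsoid. At a point of the ellipsoid, call a row $j\notin J$ *regular* if $|y_j-Rb_j|+|d_j-\sigma_{0j}^2|\le n^{-1/4}$. Only $O(p/\sqrt n)$ rows are irregular, and they contribute at most $e^{o(p)}$ by Lemma B.2(a). The empirical law of the regular $y_j$ converges to $\mu$, uniformly over the ellipsoid. By (A.1), at least $(1-h')p$ of them lie outside any slab $|u^\top y|\le c_0$.

For (a), apply (A.2) to $\tilde f$ in (B.5), and replace $\Lambda$ by $\min(\Lambda,n)$. Since $\ell\ge cn^{-1/2}$, the resulting bound absorbs $e^{-cn}$. Thus
$$
\mathbb P(T\mid\mathcal F)\le\mathcal V_ne^{Cp}\min(\Lambda,n)^{-p/2}\,\ell^{\{q(1-h')-r\}p},
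$$
which gives both claims.

For (b), sum over at most $2^p$ choices of the rows satisfying $E$. At least $\theta p/2$ of them are regular and contribute at most $\omega$ each. Every other regular row contributes at most $C$.

For (c), use Lemma B.2(c) on $|H\xi|^2\le\delta n$, and (B.5) with Lemma A.1(c) on its complement. Lemma A.1(b) removes the Gaussian smoothing. For every fixed $\theta>0$, each regular row then satisfies
$$\varrho(y_j,d_j)\le\pi_\sigma(\sigma_{0j}^2)\{f_A(y_j)+\theta\}.$$
The functions $\log(f_A+\theta)$ are bounded and equicontinuous, so their empirical averages converge uniformly to their $\mu$-integrals. These integrals are at most $-L(A)+\int\log(1+C\theta e^{C|b|^2})\,d\mu$. Let $\theta\to0$. ∎

We record two consequences of part (b), both valid on $AA^\top\in\mathcal K$. First, by Lemma A.1(c), for each $\theta>0$ there is $\delta>0$ such that every $\mathcal F$-measurable $M$ with $\|M\|_F\le\delta$ satisfies
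$$
\mathbb P\big(T,\ \#\{j:|M\xi_j|>1\}\ge\theta p\mid\mathcal F\big)\le\mathcal V_ne^{-(I_*+1)p}.\tag{B.6}
$$
Second, put $\theta_0=(1-h')/2$. There is $\delta_0>0$ such that every $\mathcal F$-measurable unit vector $v$ satisfies
$$
\mathbb P\big(T,\ \#\{j:|v^\top\xi_j|>\delta_0\}\le\theta_0p\mid\mathcal F\big)\le\mathcal V_ne^{-(I_*+1)p}.\tag{B.7}
$$
Indeed, take $u$ from Lemma A.1(d). On the event in (B.7), at least $\theta_0p$ rows have both $|v^\top\xi_j|\le\delta_0$ and $|u^\top y_j|>c_0$, and this row event has small sub-density.

### B.4 The price of an extra column

Fix a small $\alpha>0$ and let $S=\{k:s_k^2>n^{\alpha-1}\}$.

**Lemma B.4.** *There is a sequence $\varepsilon_n\to0$ such that, outside a negligible event, $AA^\top\in\mathcal K$ and*
$$
\|H\|\le\log^3n,\qquad|S|\le r+\frac{Cp}{n\log n},\qquad
\sum_{k\notin S}\Big(s_k^2+\frac{|W_k|^2}n\Big)+\frac{\|H\|_F^2}n\le\varepsilon_n.
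$$

*Proof.* Choose unit vectors $u,v$ with $u^\top H=\|H\|v^\top$. Then
$$u^\top z_j=\|H\|\,v^\top\xi_j+u^\top U_\perp^\top\mathbf e_j.$$
The row event $E=\{|u^\top U_\perp^\top\mathbf e_j|>\log n\}$ has $\varrho(y,d;E)=o(1)$ uniformly on $d\le D_0$. To see this, apply Lemma B.2(b) with the $r+1$ columns $(U,U_\perp u)$ in place of $U$, and integrate out the extra coordinate. Given $\xi_j$ and $d$, that coordinate ranges over an interval of bounded length, since $(u^\top z_j)^2\le Nd$. The resulting bound is $Cn^{r/2}e^{-c\log^2n}+Ce^{-cn}$.

By Lemma B.3(b), we may assume that fewer than $\theta_0p/2$ rows satisfy $E$. On $T$, all but $o(p)$ rows have $|u^\top z_j|\le\log^2n$. If $\|H\|>\log^3n$, all but $\theta_0p$ rows therefore have $|v^\top\xi_j|\le2/\log n$. This event is negligible by (B.7).

Next we use a theorem of Deshpande et al. (2006). Every matrix has $r$ columns whose span approximates it with squared Frobenius error at most $r+1$ times that of the best rank-$r$ approximation.

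If $|S|>r$ and $\|H\|\le\log^3n$, some $r$ columns of $W_S$ thus leave a total squared residual of at most $(r+1)|S|\log^6n$. Given $s$ and a fixed choice of $r$ columns, the residuals are independent $\mathcal N_N(0,s_k^2I)$ vectors. Multiplying their maximal density by the volume of the ball gives
$$
\mathbb P(\|H\|\le\log^3n\mid s)\le|S|^r\prod_{k\in S'}\Big(\frac{C\log^6n}{ns_k^2}\Big)^{N/2},\tag{B.8}
$$
where $S'$ is $S$ without the indices of its $r$ largest scales. The right side is at most $n^{-\alpha n(|S|-r)/4}$. With Lemma B.3(a), this gives the bound on $|S|$.

Lemma 2.2(b) controls $\sum_{k\notin S}s_k^2$. Given $s$, a Chernoff bound gives
$$\sum_{k\notin S}|W_k|^2\le2n\sum_{k\notin S}s_k^2+4n^{\alpha-1}p\log n,$$
except with probability $e^{-p\log n}$. Both exceptional events have infinite cost, by Lemma B.3(a). For small $\alpha$, the right side is $o(n)$ by (A3). Finally, $\|H\|_F^2\le|S|\log^6n+\sum_{k\notin S}|W_k|^2=o(n)$. ∎

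### B.5 Completion of the proof

Let $\tau<\infty$ and work on the event of Lemma B.4, on which $|S|$ is bounded.

*The size of $S$.* We may assume that $|\eta_k|^2\le n\log^2n$ for $k\in S$, since the contrary has infinite cost. For small $\beta>0$, let $S_1=\{k\in S:s_k^2>n^{-\beta}\}$. Then $\sum_{k\notin S_1}|A_k|^2=o(1)$. Hence $|S_1|\ge r$ and $L(A)=L(A_{S_1})+o(1)$. If $\tau=0$, Lemma B.4 now gives $|S|=r$.

If $\tau>0$, Lemma B.3(c) and (B.8) show that, for $\theta\ge0$, the event
$$\{|S_1|=m,\ |S\setminus S_1|=m',\ L(A_{S_1})\ge L_m+\theta\}$$
has cost at least
$$
L_m+\theta+\frac{(1-\beta)(m-r)+\alpha m'}{2\tau}.
$$
There are finitely many pairs $(m,m')$. For small enough $\beta$, this cost exceeds $I_*$ if $m\notin\mathcal M(\tau)$, if $m'>0$, or if $\theta=1/(4\tau)$. So, with high posterior probability,
$$m=|S|\in\mathcal M(\tau),\qquad L(A_S)<L_m+1/(4\tau).$$

*The active scales.* We claim that $|A_k|\ge c$ for $k\in S$. If $m=r$, this follows from $AA^\top\in\mathcal K$. If $m>r$, optimality of $m$ gives $L_{m-1}\ge L_m+1/(2\tau)$, and deleting a very short column would contradict the uniform continuity of $L$.

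Thus $s_k^2|\eta_k|^2=|W_k|^2\ge cn$ for $k\in S$. It remains to show that $|\eta_k|^2\le Cn$. Given $W$, the scales are independent of the data. Under (H1), the $\lambda_k$ are conditionally independent with densities proportional to
$$
\lambda^{a+k^{c_1}+2n-1}\exp\big(-\lambda k^{-c_2}-\lambda^4|W_k|^2/2\big).\tag{B.9}
$$
So $|\eta_k|^2/2=\lambda_k^4|W_k|^2/2$ is stochastically dominated by a $\operatorname{Gamma}((a+k^{c_1}+2n)/4,1)$ variable. For any fixed $C_1$, this gives the required bound simultaneously for all $k$ with $k^{c_1}\le C_1n$. For $k^{c_1}\ge n$,
$$\Pi(k\in S)\le\Pi(\lambda_k<n^{1/4})\le n^{-k^{c_1}/2}.$$
By Lemma B.3(a), it is therefore negligible that $S$ contains an index with $k^{c_1}>C_1n$, once $C_1$ is large.

Under (H2), given $W$ and $\vartheta_2,\dots,\vartheta_K$, the variable $\vartheta_1+\sum_k|\eta_k|^2/2$ is $\operatorname{Gamma}(a_1+nK/2,1)$. This gives the same bound.

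Part 1 follows for each small $\alpha$. It implies that the sets $S$ for two small values of $\alpha$ agree with high posterior probability, so $c$ can be chosen independently of $\alpha$.

*Rank and eigenvalues.* Apply (B.6) with $M=\varepsilon^{-1}\operatorname{diag}(s_k\mathbf 1\{k\notin S\})$. All but $\varepsilon p$ rows of $B$ are then within $\varepsilon$ of $\mathbb R^S$, so $\operatorname{rk}_\varepsilon(B)\le m$.

By (B.6) again, there is $C_2$ such that all but $\theta_0p/2$ rows have $|\xi_{jS}|\le C_2$. Apply (B.7) to a finite $\delta_0/(2C_2)$-net of the unit sphere of $\mathbb R^S$. Then, simultaneously for all unit $v\in\mathbb R^S$, at least $\theta_0p/2$ rows have $|v^\top\xi_{jS}|>\delta_0/2$. By part 1, the same holds for $B_{jS}$, with $c\delta_0/2$ in place of $\delta_0/2$.

Every subspace of dimension less than $m$ is orthogonal to some such $v$. Hence $\operatorname{rk}_\varepsilon(B)\ge m$ for small $\varepsilon$. The same bound gives $B_S^\top B_S\succeq cpI$, which proves part 3. ∎

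## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

Let $A$ be square, and let $v_1,\dots,v_r$ be the rows of $A^{-1}$. Append a coordinate to $v_k$ so that its entries sum to zero, and let $t_k$ be the sum of the positive entries. Subadditivity of the square root gives
$$\int|v_k^\top b|^{1/2}d\mu\ge\frac{2w\sqrt{t_k}}{r+1}.$$
The extended vector is $t_k$ times a convex combination of differences of two coordinate vectors. Incidence matrices of directed graphs are totally unimodular, so $|\det A^{-1}|\le\prod_kt_k$. Therefore
$$
L(A)\ge\sum_{k=1}^r\Big(\log4-\log t_k+\frac{2w\sqrt{t_k}}{r+1}\Big)\ge2r+2r\log\frac{2w}{r+1}.
$$

Now take $A=s(I_r,\mathbf 1)$. Then
$$f_A(y)=(4s)^{-r-1}\int\exp\Big\{-s^{-1/2}\Big(|t|^{1/2}+\sum_i|y_i-t|^{1/2}\Big)\Big\}dt,$$
so $f_A(0)=(4s)^{-r}(r+1)^{-2}$. By subadditivity, $f_A\ge f_A(0)e^{-1/\sqrt s}$ at each coordinate vector. The same holds at $\mathbf 1$, after substituting $t\mapsto t+1$. Choosing $\sqrt s=w/(2r)$ gives
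$$L_{r+1}\le2r+2r\log(w/r)+2\log(r+1).$$
Subtracting proves the bound. For $r=5$ it equals $10\log(5/3)-2\log6>3/2$. ∎

### C.2 Proof of Theorem 4.2

By rescaling, assume that $\mu$ has density $\phi=\phi_I$ and that $\mathbb E\psi=1$. Then $\kappa=3\operatorname{Var}\psi$. Up to an additive constant, $L_m$ equals
$$\Delta_m=\min_{A\in\mathbb R^{r\times m}}\operatorname{KL}(\phi\,\|\,f_A).$$
The central limit theorem and Lemma A.1(b) give $\Delta_m\to0$. Conversely, for any sequence of matrices, possibly with infinitely many columns,
$$
\operatorname{KL}(\phi\,\|\,f_A)\to0\quad\Longrightarrow\quad\sup_k|A_k|\to0.\tag{C.1}
$$
Indeed, $AA^\top$ is bounded by Lemma 2.1, and $A\xi$ converges in law to $\mu$. If a column converged to $x\ne0$ along a subsequence, the law of $x\xi_1$ would be a convolution factor of $\mu$. By Cramér's theorem, every convolution factor of a normal law is normal. This would force $\psi$ to be constant.

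It follows that $\Delta_m>0$ for every finite $m$. This proves the first assertion, and shows that $m(\tau)\to\infty$ when $K=\infty$. For the second assertion we prove
$$
m^2\Delta_m\to C_*:=\frac{\kappa^2r^3}{16(r+2)}.\tag{C.2}
$$
For $r=1$, this is the constant $\kappa^2/48$ familiar from Edgeworth expansions of entropy (Comon, 1994). Here the bound must hold uniformly over $A$.

Write $D=A\Psi A^\top-I$ and $Q(D)=(\operatorname{tr}D)^2+2\operatorname{tr}D^2$. Let
$$H_4(y)=|y|^4-2(r+2)|y|^2+r(r+2),$$
so that $H_4\phi$ is the bi-Laplacian of $\phi$. Norms and inner products of functions are taken in $L^2(\phi)$, where $\|H_4\|^2=8r(r+2)$.

*Lower bound.* Let $A$ attain $\Delta_m$. Then $\max_k|A_k|\to0$ by (C.1). Also $AA^\top\to I$, because $A\xi$ converges in law and has bounded fourth moments. Hence
$$
t:=\mathbb EQ(D)=Q(AA^\top-I)+\kappa\sum_k|A_k|^4
$$
tends to zero, and $t\ge\{1+o(1)\}\kappa r^2/m$ by the Cauchy–Schwarz inequality. Rosenthal's inequality gives $\mathbb E\|D\|^3\le C(t^{3/2}+\sum_k|A_k|^6)=o(t)$.

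Let $v$ be a smooth, compactly supported radial function orthogonal to $|y|^2-r$. Expand $\int v\phi_{I+D}$ in $D$ by the heat equation. The linear term vanishes, and rotation invariance determines the quadratic term:
$$
\int v(\phi_{I+D}-\phi)=\frac{\langle v,H_4\rangle}{\|H_4\|^2}Q(D)+O(\|D\|^3),
$$
uniformly over $I+D\succeq0$. The variational inequality for relative entropy now gives
$$
\Delta_m\ge\int\phi\log(1-tv)+t\int vf_A=t^2\Big\{\frac{\langle v,H_4\rangle}{\|H_4\|^2}-\frac{\|v\|^2}2+o(1)\Big\}.
$$
Such functions $v$ approximate $H_4/\|H_4\|^2$ in $L^2(\phi)$. Therefore $\liminf m^2\Delta_m\ge\kappa^2r^4/(2\|H_4\|^2)=C_*$.

*Upper bound.* Choose unit vectors $u_1,\dots,u_m$ whose empirical law tends to the uniform law on the sphere. Set $A_k=(\sum_lu_lu_l^\top)^{-1/2}u_k$. Then $\mathbb ED=0$ and $\mathbb E\|D\|^6=O(m^{-3})$. Moreover $m\,\mathbb E(D\otimes D)\to\frac\kappa3r^2\,\mathbb Eu^{\otimes4}$, where $u$ is uniform on the sphere.

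For a small fixed $\delta$, let $\mathcal R=\mathbb E(\phi_{I+D}/\phi\mid\|D\|\le\delta)$. On $\|D\|\le\delta$ we have $\phi_{I+D}/\phi\ge ce^{-|y|^2/10}$ and
$$
\frac{\phi_{I+D}}\phi=1+\frac{\langle D,\nabla^2\phi\rangle}{2\phi}+\frac{\langle D\otimes D,\nabla^4\phi\rangle}{8\phi}+O\big(\|D\|^3e^{|y|^2/10}\big).
$$
The conditioning changes the first two moments of $D$ by $O(m^{-3})$. Also $\langle\mathbb Eu^{\otimes4},\nabla^4\phi\rangle=3H_4\phi/\{r(r+2)\}$. So $m(\mathcal R-1)\to\kappa r^2H_4/\|H_4\|^2$ in $L^4(\phi)$, while $1/\mathcal R$ is bounded in $L^4(\phi)$.

Now use $|x-1-\log x-\frac12(x-1)^2|\le|x-1|^3(1+1/x)$ and Hölder's inequality:
$$
\Delta_m\le-\log\mathbb P(\|D\|\le\delta)+\int\phi\,(\mathcal R-1-\log\mathcal R)=\frac{C_*+o(1)}{m^2}.
$$
This proves (C.2).

Finally, put $m=x\tau^{1/3}$. As $m\to\infty$, the objective $2\tau\Delta_m+m$ equals $\tau^{1/3}[2\{C_*+o(1)\}x^{-2}+x]$. Its minimizers therefore satisfy $x^3\to4C_*$, as claimed. ∎

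### C.3 Proof of Theorem 4.3

Here $I_*=\lim_mL_m$ is the entropy of $\mu$. By Lemmas B.3(c) and B.4, $\operatorname{KL}(\mu\,\|\,f_A)\to0$ in posterior probability. Since $|W_k|^2=n|A_k|^2+|H_k|^2$, (C.1) and Lemma B.4 give $\sup_k|W_k|^2/n\to0$ in posterior probability. They also give $\|W\|_F^2\le Cn$ with high posterior probability.

Comparing the integrals of (B.9) over $[0,x]$ and $[0,2x]$ shows that
$$
\Pi(\lambda_k\le x\mid W,X)\le2^{-k^{c_1}-2n}\exp(2x+8x^4|W_k|^2).
$$
Take $x^{-4}=\max(8|W_k|^2,1)/n$ and sum over $k$. With high posterior probability, $s_k^2\le\max(8|W_k|^2,1)/n$ for all $k$. Thus $\sup_ks_k\to0$, and $\sum_ks_k^2\le C$ by Lemma B.4.

By (B.6), there is $C_3$ such that all but $\varepsilon p/4$ rows satisfy $|B_{i\cdot}|\le C_3$. The proof of (B.6) is unchanged if one further row $i$, with its parameters, is included in $\mathcal F$ and deleted from the ellipsoid. Apply it with $M=\varepsilon^{-1}B_{i\cdot}\operatorname{diag}(s_k)$, whose norm is at most $C_3\sup_ks_k/\varepsilon$ when $|B_{i\cdot}|\le C_3$. A union bound over $i$ adds only a factor $p$.

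Hence, with high posterior probability, each such row has $|B_{i\cdot}B_{j\cdot}^\top|\le\varepsilon$ for all but $\varepsilon p/2$ indices $j\ne i$. In total, at most $\varepsilon p^2$ pairs are exceptional. ∎
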